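\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{booktabs}
\usepackage{enumitem}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{statement}{Statement}
\newcommand{\In}{{\rm In}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}

\title{Zero-Error Edge Removal Fails for\\ Group Network Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The edge removal statement asserts that deleting an edge $e^*$ of capacity $R_{e^*}$ from a network costs each source at most $R_{e^*}$ in rate. It is known to hold for Abelian group network codes.
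In this work, we show that for zero-error communication it fails for general group network codes, even if the permitted loss is multiplied by an arbitrary constant.
On a fixed graph with five sources and suitable capacities, we construct group codes in which $e^*$ carries one bit, while removing $e^*$ costs some source arbitrarily many bits.
The loss applies, at every blocklength, to all zero-error codes and to all group codes with error probability below $1/2$.
For $p$-groups we locate the transition up to a constant factor: the statement holds when the nilpotency class is less than $p$, and fails for a group of class less than $20p$.
The same instances refute the zero-error case of the coordinate-wise linear (CWL) statement of Wei, Langberg, and Effros, and show that group codes achieve rates that Abelian group codes and consistent CWL codes cannot approach.
\end{abstract}

\section{Introduction}

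The \emph{edge removal problem} \cite{HEJ,JEH} asks whether deleting an edge $e^*$ of capacity $R_{e^*}$ from a network coding instance can cost a source more than $R_{e^*}$ in rate. The assertion that it cannot is called the \emph{edge removal statement}. (Section~\ref{sec:model} gives precise definitions.)
The statement has been proved for restricted topologies, such as those with co-located sources, and for restricted codes, namely linear codes \cite{JEH} and Abelian group codes \cite{WL}. In undirected networks the loss is $O(R_{e^*})$ \cite{LEund}. The general problem is tied to the comparison of zero-error and vanishing-error capacity, and to the value of weakly dependent sources \cite{LE11,LE20}.

\emph{Group network codes}, in which every message is a coset of a subgroup of one finite group \cite{CG}, are the natural next family. Non-Abelian groups are much more expressive than Abelian ones. They approximate every entropy vector up to scaling \cite{CY}, and explicit families of them violate the Ingleton inequality \cite{MTH}. To our knowledge, whether the theorem of Wei and Langberg \cite{WL} extends to non-Abelian groups has remained open.

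The closest earlier work is that of Wei, Langberg, and Effros \cite{WLE19}. They prove the edge removal statement whenever the function on $e^*$ is \emph{coordinate-wise linear} (CWL), that is, a homomorphism from a direct product of possibly non-Abelian source groups. They ask whether every code can be made CWL on a chosen edge with no loss in rate. In \cite{WLE20} they ask whether CWL codes can at least approach the rates of group codes.

In this work, we answer all three questions in the negative for zero-error communication. This is the natural setting for group codes, since a group code with error probability below $1/2$ can be decoded with no error \cite[Theorem~4]{WLE19}. Our converse allows \emph{any} zero-error code after the removal. It does not cover unstructured codes with vanishing error, and we make no claim about the vanishing-error capacity region.

The main difficulty is that the sources of a group code must be exactly independent. The conversion of arbitrary random variables into groups in \cite{CY} preserves independence only approximately, and weak dependence is just what a small edge supplies. A general code therefore cannot simply be converted. We build the group and the network together.

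The rest of the paper proceeds as follows. Section~\ref{sec:model} presents the model. In Theorem~\ref{thm:main} of Section~\ref{sec:counter}, we construct group codes for which the loss is an arbitrarily large multiple of $R_{e^*}$. The converse rests on a conditional information inequality of Kaced, Romashchenko, and Vereshchagin \cite{KR,KRV}. The code uses a decomposition of a dense bipartite graph into induced matchings, in the sense of Ruzsa and Szemer\'edi \cite{RS}. This decomposition is a variant of one used in coded caching \cite{YCTC}. As in \cite{CG}, auxiliary sources serve as masks that turn entropy conditions into network demands.

In Section~\ref{sec:groups}, we ask which groups satisfy the zero-error statement. Theorem~\ref{thm:positive} shows that nilpotent groups do, provided that each Sylow $p$-subgroup has class less than $p$. This follows by combining \cite{WL} with the Lazard correspondence, which Paajanen \cite{Paa} applied earlier to entropy vectors. Theorem~\ref{thm:sharp} shows that nilpotency cannot be dropped and that the bound on the class cannot be raised to $20p$.

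In Section~\ref{sec:CWL}, we derive the consequences for CWL functions. We conclude in Section~\ref{sec:conc}. Two proofs are deferred to the Appendix.

\section{Model and definitions}\label{sec:model}

We use the model of \cite{WLE19}. Logarithms are to base $2$. An instance $\cI$ consists of a directed acyclic graph with edge set $\cE$, a capacity $R_e$ for each $e\in\cE$, a set $\cS$ of source nodes, and a set of terminal nodes, each of which demands some of the sources. We write $\In(u)$ for the set of edges entering node $u$.

In a network code of blocklength $n$ and rate vector $\bR=(R_i)_{i\in\cS}$, the source messages $X_i$ are independent, and $X_i$ is uniform on a finite set of size at least $2^{nR_i}$. Edge $e=(u,v)$ carries a message $X_e$ that takes at most $2^{nR_e}$ values. It is a function of the messages on $\In(u)$, or of $X_u$ if $u$ is a source. The \emph{global encoding function} of $e$ expresses $X_e$ in terms of the source messages. The instance is \emph{$(\epsilon,\bR,n)$-feasible} if, for some such code, each terminal recovers its demands from its incoming messages with probability at least $1-\epsilon$.

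Given an edge $e^*$, we write $\cI'$ for the instance obtained by deleting it. For $\Delta\ge0$, the vector $\bR-\Delta\one$ has entries $\max\{R_i-\Delta,0\}$.

\begin{definition}[Group network code]
A network code is a \emph{group code over} a finite group $G$ if there are subgroups $\{G_f:f\in\cS\cup\cE\}$ such that, after relabeling the values of each message, $X_f=gG_f$ for all $f$, where $g$ is uniform on $G$.
\end{definition}

Let $G_{\In(u)}=\bigcap_{e\in\In(u)}G_e$, and let $G_{\In(u)}=G_u$ if $u$ is a source. A family of subgroups defines a zero-error code of rate $\bR$ and blocklength $n$ exactly when the following conditions hold.
\begin{enumerate}[label=(G\arabic*),leftmargin=*]
\item Independence: $[G:\bigcap_{i\in\cS}G_i]=\prod_{i\in\cS}[G:G_i]$.
\item Rates: $[G:G_i]\ge2^{nR_i}$ and $[G:G_e]\le2^{nR_e}$.
\item Encoding: $G_{\In(u)}\subseteq G_e$ for each edge $e=(u,v)$.
\item Decoding: $G_{\In(t)}\subseteq G_i$ if terminal $t$ demands source $i$.
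\end{enumerate}

\begin{lemma}[{\cite[Theorem 4]{WLE19}}]\label{lem:half}
A group code with error probability below $1/2$ at every terminal satisfies (G4). Hence it can be decoded with zero error.
\end{lemma}

Indeed, given the input of terminal $t$, the message $X_i$ is uniform on $[G_{\In(t)}:G_{\In(t)}\cap G_i]$ values, so this index must be~$1$.

\begin{statement}[Edge removal for a family of groups]\label{st:er}
Let $\mathcal{G}$ be a family of finite groups and let $\kappa>0$. Zero-error edge removal \emph{holds for $\mathcal{G}$ with factor $\kappa$} if, whenever an instance $\cI$ is $(0,\bR,n)$-feasible by a group code over a member of $\mathcal{G}$, the instance $\cI'$ is $(0,\bR-\kappa R_{e^*}\one,n)$-feasible for every edge $e^*$.
\end{statement}

The usual statement has $\kappa=1$. No structure is required of the code for $\cI'$. We will recognize group codes by their symmetries, using the following standard observation.

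\begin{lemma}\label{lem:sym}
Let $\Omega$ be the set of source tuples of a network code, and let $G$ be a transitive group of permutations of $\Omega$. Suppose that for all $f\in\cS\cup\cE$, $g\in G$, and $\omega\in\Omega$, the value $X_f(g\omega)$ is determined by $g$ and $X_f(\omega)$. Then the code is a group code over $G$.
\end{lemma}

\begin{proof}
By assumption, $G$ acts transitively on the values of each $X_f$. Fix $\omega_0\in\Omega$ and let $G_f$ be the stabilizer of $X_f(\omega_0)$. Then $gG_f\mapsto X_f(g\omega_0)$ is a bijection from the cosets of $G_f$ to the values of $X_f$. If $g$ is uniform on $G$, then $g\omega_0$ is uniform on $\Omega$.
\end{proof}

\section{Group codes that violate edge removal}\label{sec:counter}

We now state our main result.

\begin{theorem}\label{thm:main}
Let $p$ be a prime and let $\Lambda$ be a finite Abelian group of order $m>p$. There are an instance $\cI$, an edge $e^*$ of capacity $\log p$, and a rate vector $\bR$ with the following properties.
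\begin{enumerate}[label=(\Alph*)]
\item $\cI$ is $(0,\bR,1)$-feasible by a group code over a group $G(p,\Lambda)=N\rtimes(\Lambda\times\Lambda)$, where $N$ is a $p$-group of nilpotency class $2$.
\item Suppose that, for some $n$, the instance $\cI'$ is $(0,\bR-\Delta\one,n)$-feasible by any code, or $(\epsilon,\bR-\Delta\one,n)$-feasible by a group code with $\epsilon<1/2$. Then
\[
\Delta\ \ge\ \tfrac18\log(m/p).
\]
\end{enumerate}
The instance has five sources and six terminals. Its graph and demands do not depend on $p$ or $\Lambda$.
\end{theorem}

For $p=2$, the edge $e^*$ carries one bit, while the loss is unbounded as $m$ grows. We define the instance, bound the rates of $\cI'$, give a code for $\cI$, and then exhibit its group.

\subsection{The instance}

We denote the source messages by $A,U,V,S,T$. Three nodes $u_0,u_1,u_2$ produce five further messages $E,D,J,P,Q$, each on a single edge. Message $E$ is sent on $e^*=(u_0,u_1)$. Each of $D,J,P,Q$ is sent to its own relay node, which has no other input. Table~\ref{tab:net} lists the inputs of the encoding nodes and of the terminals.

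\begin{table}[t]
\centering
\caption{The instance $\cI$. The edge $e^*$ carries $E$.}
\label{tab:net}
\begin{tabular}{lll}
\toprule
Node & Receives & Task\\
\midrule
$u_0$ & $A,U,V$ & sends $E,D,J$\\
$u_1$ & $A,U,S,E$ & sends $P$\\
$u_2$ & $A,V,T$ & sends $Q$\\
\midrule
$t_1$ & $P,Q,U,V,S,T$ & demands $A$\\
$t_2$ & $D,J$ & demands $A$\\
$t_3$ & $P,D$ & demands $U,S$\\
$t_4$ & $Q,D$ & demands $V,T$\\
$t_5$ & $A,U,D$ & demands $V$\\
$t_6$ & $A,V,D$ & demands $U$\\
\bottomrule
\end{tabular}
\end{table}

Put $\lambda=\log p$ and $\mu=\log m$. The entries of $\bR$ (on the left) and the capacities of the five edges (on the right) are
\begin{equation}\label{eq:rates}
\begin{aligned}
R_A&=(m^2+m-1)\lambda, & R_{e^*}&=\lambda,\\
R_U&=\mu+\lambda, & R_D&=(m^2+m)\lambda,\\
R_V&=\mu+m\lambda, & R_J&=\mu+m\lambda,\\
R_S&=m\lambda, & R_P&=\mu+(m+1)\lambda,\\
R_T&=m^2\lambda, & R_Q&=\mu+(m^2+m)\lambda.
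\end{aligned}
\end{equation}
Each input in Table~\ref{tab:net} other than $E$ is delivered by an edge from the corresponding source or relay. The capacity of that edge is the number assigned to its message in (\ref{eq:rates}).

For any rate vector $\bR'$, define
\[
W(\bR')=2R'_A+2R'_U+2R'_V+R'_S+R'_T .
\]
The coefficients sum to $8$. From (\ref{eq:rates}) we have $W(\bR)=4\mu+(3m^2+5m)\lambda$, and
\begin{equation}\label{eq:gap}
\begin{aligned}
R_P+R_Q+2R_D+R_J&=3\mu+(3m^2+5m+1)\lambda\\
&=W(\bR)-\log(m/p).
\end{aligned}
\end{equation}

\subsection{An outer bound without $e^*$}

The next lemma is a special case of \cite[Theorem~3]{KRV}. For completeness, a proof is given in the Appendix.

\begin{lemma}[\cite{KR,KRV}]\label{lem:KRV}
Let $A,Z_1,Z_2$ be independent finite random variables. Let $X$ be a function of $(A,Z_1)$ and $Y$ a function of $(A,Z_2)$, and suppose that $H(A|X,Y)=0$. Then every finite random variable $D$ on the same probability space satisfies
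\begin{equation}\label{eq:KRV}
H(A|X,D)+H(A|Y,D)\le H(A|D).
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:converse}
If $\cI'$ is $(0,\bR',n)$-feasible for some $n$, then $W(\bR')\le W(\bR)-\log(m/p)$.
\end{lemma}

\begin{proof}
Fix any zero-error code for $\cI'$. What a node receives is a function of the messages listed for it in Table~\ref{tab:net}, with $E$ omitted. Set $X=(P,U,S)$ and $Y=(Q,V,T)$. Since $e^*$ is absent, $X$ is a function of $(A,U,S)$. Also, $Y$ is a function of $(A,V,T)$. Terminal $t_1$ gives $H(A|X,Y)=0$. Hence (\ref{eq:KRV}) holds, and we bound its three terms.

Terminal $t_2$ gives
\[
H(A|D)\le H(J)\le nR_J .
\]
Terminal $t_3$ shows that $(P,D)$ determines $X$, so
\[
H(X,D)=H(P,D)\le n(R_P+R_D).
\]
Terminal $t_5$ shows that $(A,X,D)$ determines the independent messages $A,U,V,S$. Therefore
\[
H(A|X,D)\ge n(R'_A+R'_U+R'_V+R'_S-R_P-R_D).
\]
In the same way, terminals $t_4$ and $t_6$ give
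\[
H(A|Y,D)\ge n(R'_A+R'_U+R'_V+R'_T-R_Q-R_D).
\]
Substituting in (\ref{eq:KRV}) yields $W(\bR')\le R_P+R_Q+2R_D+R_J$. Equation (\ref{eq:gap}) completes the proof.
\end{proof}

\subsection{A code that uses $e^*$}

Let $\F=\F_p$. We regard vectors in $\F^\Lambda$ and matrices in $\F^{\Lambda\times\Lambda}$ as functions. Let $\delta_x\in\F^\Lambda$ be the indicator of $x\in\Lambda$, and write $(\beta\otimes\gamma)(i,j)=\beta(i)\gamma(j)$. Let $\F^\Lambda_0$ be the set of vectors whose entries sum to zero. The source messages are
\begin{gather*}
A=(\beta,B)\in\F_0^\Lambda\times\F^{\Lambda\times\Lambda},\qquad
U=(x,a)\in\Lambda\times\F,\\
V=(y,\alpha)\in\Lambda\times\F^\Lambda,\qquad
S\in\F^\Lambda,\qquad T\in\F^{\Lambda\times\Lambda}.
\end{gather*}
We abbreviate
\[
b=\alpha(x),\qquad z=x-y,\qquad w=\alpha+\delta_x .
\]
Define linear maps $\pi_{x,b}$ and $\rho_{y,\alpha}$ on $\F^\Lambda\times\F^{\Lambda\times\Lambda}$ by
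\begin{align*}
\pi_{x,b}(\beta,B)(i)&=B(i,x)-(b+1)\beta(i),\\
\rho_{y,\alpha}(\beta,B)(i,j)&=B(i,j)-\bigl(\alpha(j)+\delta_{y+i}(j)\bigr)\beta(i).
\end{align*}
The encoding nodes send
\begin{equation}\label{eq:code}
\begin{aligned}
E&=b-a,\qquad J=(z,w),\\
D&=(E,\ \beta+\delta_z,\ B+\delta_z\otimes w),\\
P&=(x,\ b,\ S+\pi_{x,b}(\beta,B)),\\
Q&=(y,\ \alpha,\ T+\rho_{y,\alpha}(\beta,B)).
\end{aligned}
\end{equation}
Sources and relays forward their messages.

\emph{Remark:} The pairs $(U,V)$ with a given value of $E$ form a bipartite graph of density $1/p$. The value of $J$ partitions this graph into induced matchings of size $m$. The gap $\log(m/p)$ in (\ref{eq:gap}) is the logarithm of the matching size times the density.

\begin{lemma}\label{lem:code}
The messages (\ref{eq:code}) form a zero-error code for $\cI$ of rate $\bR$ and blocklength $1$.
\end{lemma}

\begin{proof}
The alphabet sizes match (\ref{eq:rates}). For $D$, note that the entries of $\beta+\delta_z$ sum to $1$, so this component takes $p^{m-1}$ values. Nodes $u_0$ and $u_2$ compute their messages from the sources that they receive. Node $u_1$ also needs $b$, which it obtains as $a+E$.

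Since $w(x)=b+1$ and $w=\alpha+\delta_{y+z}$, we have
\begin{equation}\label{eq:kernel}
\pi_{x,b}(\delta_z,\delta_z\otimes w)=0,\qquad
\rho_{y,\alpha}(\delta_z,\delta_z\otimes w)=0 .
\end{equation}
Since $\alpha(x)=b$ and $\delta_{y+i}(x)=\delta_z(i)$, we also have
\begin{equation}\label{eq:diff}
\rho_{y,\alpha}(\beta,B)(i,x)-\pi_{x,b}(\beta,B)(i)=(1-\delta_z(i))\beta(i).
\end{equation}
We check the terminals in turn.

\emph{1) Terminal $t_1$:} It knows $x,y,\alpha$, and it subtracts $S$ and $T$ to obtain $\pi_{x,b}(\beta,B)$ and $\rho_{y,\alpha}(\beta,B)$. Equation (\ref{eq:diff}) gives $\beta(i)$ for all $i\ne z$. The remaining entry follows from $\beta\in\F_0^\Lambda$. Then $\rho_{y,\alpha}(\beta,B)$ gives $B$.

\emph{2) Terminal $t_2$:} It computes $(\delta_z,\delta_z\otimes w)$ from $J$ and subtracts this pair from the last two components of $D$.

\emph{3) Terminals $t_3$ and $t_4$:} Terminal $t_3$ reads $x,b$ from $P$ and $E$ from $D$, which gives $U=(x,b-E)$. By (\ref{eq:kernel}), applying $\pi_{x,b}$ to the last two components of $D$ gives $\pi_{x,b}(\beta,B)$, and hence $S$. Terminal $t_4$ reads $V$ from $Q$ and recovers $T$ in the same way, using $\rho_{y,\alpha}$.

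\emph{4) Terminals $t_5$ and $t_6$:} From $A$ and $D$ they obtain $(\delta_z,\delta_z\otimes w)$, and hence $z$ and $w$. Terminal $t_5$ outputs $y=x-z$ and $\alpha=w-\delta_x$. Terminal $t_6$ outputs $x=y+z$ and $a=\alpha(x)-E$.
\end{proof}

\subsection{The code is a group code}

Let $\Omega$ be the set of source tuples. We define two families of permutations of $\Omega$, each acting on every source separately.

The first family, $N$, has parameters $\gamma,S_0\in\F^\Lambda$, $\tau\in\F_0^\Lambda$, $C,T_0\in\F^{\Lambda\times\Lambda}$, and $a_0\in\F$. The element $\nu=\nu(\gamma,\tau,C,S_0,T_0,a_0)$ acts by
\begin{align*}
(\beta,B)&\mapsto(\beta+\tau,\ B+\beta\otimes\gamma+C),\\
(x,a)&\mapsto(x,\ a+\gamma(x)+a_0),\\
(y,\alpha)&\mapsto(y,\ \alpha+\gamma),\\
(S,T)&\mapsto(S+S_0,\ T+T_0).
\end{align*}
In a composition $\nu\nu'$, with $\nu'$ applied first, the parameters add, except that the third parameter is
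\begin{equation}\label{eq:law}
C+C'+\tau'\otimes\gamma .
\end{equation}
Thus $N$ is a $p$-group. Elements whose only nonzero parameter is the third one are central in $N$. By (\ref{eq:law}), the commutator $\nu\nu'\nu^{-1}\nu'^{-1}$ is such an element, with third parameter
\begin{equation}\label{eq:comm}
\tau'\otimes\gamma-\tau\otimes\gamma' .
\end{equation}
Hence $N$ has class $2$.

The second family consists of shifts. For $s,r\in\Lambda$, write $f^r(j)=f(j-r)$ for a vector $f$, and $B^{s,r}(i,j)=B(i-s,j-r)$ for a matrix $B$. The shift $\sigma_{s,r}$ acts by
\begin{align*}
(\beta,B)&\mapsto(\beta^s,B^{s,r}), & (x,a)&\mapsto(x+r,a),\\
(y,\alpha)&\mapsto(y+r-s,\alpha^r), & (S,T)&\mapsto(S^s,T^{s,r}).
\end{align*}
The shifts form a copy of $\Lambda\times\Lambda$. It meets $N$ trivially, because $N$ fixes $x$ and $y$. Direct substitution gives
\begin{equation}\label{eq:conj}
\sigma_{s,r}\,\nu\,\sigma_{s,r}^{-1}=\nu(\gamma^r,\tau^s,C^{s,r},S_0^s,T_0^{s,r},a_0).
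\end{equation}
The two families therefore generate a semidirect product $G(p,\Lambda)=N\rtimes(\Lambda\times\Lambda)$.

\begin{lemma}\label{lem:group}
The code (\ref{eq:code}) is a group code over $G(p,\Lambda)$.
\end{lemma}

\begin{proof}
We verify the hypotheses of Lemma~\ref{lem:sym}. Starting from any source tuple, a shift makes $x=y=0$. An element of $N$ with $\gamma=-\alpha$, $\tau=-\beta$, and suitable $C,S_0,T_0,a_0$ then makes all other components zero. So the action is transitive.

It remains to show that, under each generator, the new value of each message is determined by its old value. For the sources this holds by definition. Write $D=(E,\bar\beta,\bar B)$, $P=(x,b,\bar S)$, and $Q=(y,\alpha,\bar T)$.

Under $\nu$, we have $b\mapsto b+\gamma(x)$ and $w\mapsto w+\gamma$, while $z$ is fixed. The definitions of $\pi$ and $\rho$ give
\begin{align*}
\pi_{x,b+\gamma(x)}(\beta,B+\beta\otimes\gamma)&=\pi_{x,b}(\beta,B),\\
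\rho_{y,\alpha+\gamma}(\beta,B+\beta\otimes\gamma)&=\rho_{y,\alpha}(\beta,B).
\end{align*}
By linearity, the edge messages transform as
\begin{align*}
E&\mapsto E-a_0,\qquad J\mapsto(z,\ w+\gamma),\\
D&\mapsto(E-a_0,\ \bar\beta+\tau,\ \bar B+\bar\beta\otimes\gamma+C),\\
P&\mapsto(x,\ b+\gamma(x),\ \bar S+S_0+\pi_{x,b+\gamma(x)}(\tau,C)),\\
Q&\mapsto(y,\ \alpha+\gamma,\ \bar T+T_0+\rho_{y,\alpha+\gamma}(\tau,C)).
\end{align*}

Under $\sigma_{s,r}$, we have $z\mapsto z+s$ and $w\mapsto w^r$, while $b$ is fixed. Since $\delta_{y+r-s+i}(j)=\delta_{y+(i-s)}(j-r)$, the edge messages transform as
\begin{gather*}
E\mapsto E,\qquad J\mapsto(z+s,w^r),\qquad D\mapsto(E,\bar\beta^s,\bar B^{s,r}),\\
P\mapsto(x+r,b,\bar S^s),\qquad Q\mapsto(y+r-s,\alpha^r,\bar T^{s,r}).
\end{gather*}
In every case, the right side involves only the group element and components of the message on the left.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
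Part (A) follows from Lemmas~\ref{lem:code} and~\ref{lem:group}. In part (B), Lemma~\ref{lem:half} reduces the second case to the first. Lemma~\ref{lem:converse} then gives
\[
W(\bR)-8\Delta\le W(\bR-\Delta\one)\le W(\bR)-\log(m/p),
\]
which is the claimed bound.
\end{proof}

\emph{Remark:} Fixing $x$, $a$, and $\alpha(x)$ makes $E$ constant and costs each source at most $\log(mp)$. For fixed $p$, the zero-error loss in this instance is therefore $\Theta(\log m)$.

\section{Which groups satisfy edge removal}\label{sec:groups}

We first show that some non-Abelian groups do satisfy Statement~\ref{st:er}. We then use Theorem~\ref{thm:main} to show that the hypotheses cannot be weakened by much.

\begin{theorem}\label{thm:positive}
Zero-error edge removal holds with factor $1$ for the family of finite nilpotent groups in which, for every prime $p$, the Sylow $p$-subgroup has class less than $p$. The code for $\cI'$ may be taken to be an Abelian group code.
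\end{theorem}

\begin{proof}
We use the following consequence of the Lazard correspondence \cite{Laz}, \cite[Chapter~10]{Khu}. A finite $p$-group of class less than $p$ carries an Abelian group operation, on the same set, under which each of its subgroups is again a subgroup.

A finite nilpotent group $G$ is the direct product of its Sylow subgroups, and every subgroup of $G$ is the product of its intersections with them. So, under our hypothesis, the set $G$ carries an Abelian operation under which all $G_f$ are subgroups. Conditions (G1)--(G4) involve only intersections, inclusions, and cardinalities. We may therefore assume that $G$ is Abelian.

We finish as in \cite{WL}. By (G3), the subgroup $\bigcap_iG_i$ lies in every $G_f$, so we may factor it out. Then (G1) gives $G=\bigoplus_{i\in\cS}H_i$, where $H_i=\bigcap_{j\ne i}G_j$ has order $[G:G_i]$. Let
\[
K=\bigoplus_{i\in\cS}(H_i\cap G_{e^*}),\qquad K_f=K\cap G_f .
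\]
The subgroups $K_f$ of $K$ satisfy (G1), (G3), and (G4), and $[K:K_e]\le[G:G_e]$ for every edge $e$. Since $K_{e^*}=K$, the message on $e^*$ is constant and the edge can be deleted. Finally,
\[
[K:K_i]=|H_i\cap G_{e^*}|\ge\frac{|H_i|}{[G:G_{e^*}]}\ge2^{n(R_i-R_{e^*})}
\]
for every source $i$.
\end{proof}

Let $\Gamma$ be the group of invertible upper triangular $3\times3$ matrices over $\F_3$. It has order $216$. The following lemma is proved in the Appendix.

\begin{lemma}\label{lem:structure}
Let $d\ge2$.
\begin{enumerate}[label=(\Alph*)]
\item $G(p,\F_p^d)$ is a $p$-group of class at most $2d(p-1)+2$.
\item $G(3,\F_2^d)$ embeds in a direct power of $\Gamma$.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:sharp}
Zero-error edge removal fails in each of the following cases.
\begin{enumerate}[label=(\Alph*)]
\item For $p$-groups of class at most $2d(p-1)+2$, where $p$ is any prime and $d\ge2$, it fails with every factor $\kappa<(d-1)/8$.
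\item For subgroups of direct powers of $\Gamma$, it fails with every factor $\kappa$.
\end{enumerate}
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:main} and Lemma~\ref{lem:structure}. In (A), take $\Lambda=\F_p^d$. The loss is then at least $\frac{d-1}{8}R_{e^*}$. In (B), take $p=3$ and $\Lambda=\F_2^d$. Then $R_{e^*}=\log3$, while the loss is at least $(d-\log3)/8$, and $d$ is arbitrary.
\end{proof}

The groups in (B) have Abelian Sylow $2$-subgroups, and their Sylow $3$-subgroups have class at most $2$. They meet the class condition of Theorem~\ref{thm:positive}, so nilpotency cannot be dropped from that theorem. Taking $d=10$ in (A) gives the following.

\begin{corollary}\label{cor:threshold}
Let $c(p)$ be the least $c$ such that zero-error edge removal with factor $1$ fails for $p$-groups of class at most $c$. For every prime $p$,
\[
p\ \le\ c(p)\ \le\ 20p-18 .
\]
\end{corollary}

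\section{Consequences for CWL functions}\label{sec:CWL}

A global encoding function is \emph{CWL} \cite{WLE19} if the source alphabets and its range can be given group structures that make it a homomorphism on the direct product of the source groups. A code is a \emph{consistent CWL code} if one choice of source groups works for all edges \cite{WLE20}.

By \cite[Theorem~2]{WLE19}, if $\cI$ is $(\epsilon,\bR,n)$-feasible by a code whose global encoding function on $e^*$ is CWL, then $\cI'$ is $(\epsilon,\bR-R_{e^*}\one,n)$-feasible. The following statement was raised there as a possible route to edge removal.

\begin{statement}[CWL statement \cite{WLE19}]\label{st:CWL}
For every $(\epsilon,\bR,n)$-feasible instance and every edge $e^*$, some code with the same parameters has a CWL global encoding function on $e^*$.
\end{statement}

\begin{corollary}\label{cor:CWL}
Let $\cI$, $e^*$, and $\bR$ be as in Section~\ref{sec:counter}, with $m>p^9$. Suppose that a rate vector $\bR'$ is achieved on $\cI$, at any blocklength, by one of the following:
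\begin{enumerate}[label=(\Alph*)]
\item a zero-error code that is CWL on $e^*$;
\item a consistent CWL code with error probability below $1/2$;
\item an Abelian group code with error probability below $1/2$.
\end{enumerate}
Then $W(\bR')\le W(\bR)-\log(m/p^9)$. In particular, none of these families approaches $\bR$, although a group code achieves it.
\end{corollary}

\begin{proof}
We claim that $\cI'$ is $(0,\bR'-\lambda\one,n)$-feasible, where $n$ is the blocklength. In case (A), this is \cite[Theorem~2]{WLE19}. A consistent CWL code is a group code over the product of its source groups, with the kernels as subgroups. So Lemma~\ref{lem:half} reduces (B) to (A). In case (C), the claim follows from Lemma~\ref{lem:half} and Theorem~\ref{thm:positive}. Lemma~\ref{lem:converse} now gives $W(\bR')-8\lambda\le W(\bR)-\log(m/p)$.
\end{proof}

Case (A) shows that Statement~\ref{st:CWL} is false for $\epsilon=0$, even if the given code is a group code and one allows any blocklength and a small loss in rate. Case (B) answers the question in \cite[Section~V]{WLE20} for consistent CWL codes. Abelian codes were already known to fall short of general codes \cite{CG}. Case (C) shows that they also fall short of group codes with exactly independent sources.

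\section{Conclusion}\label{sec:conc}

We have shown that zero-error edge removal does not extend from Abelian group codes to all group codes, even up to a constant factor. For $p$-groups, the failure begins at a nilpotency class between $p$ and $20p$. The exact value of $c(p)$ is left open. The groups $G(p,\Lambda)$ have derived length at most $3$, and we do not know whether the statement holds for groups of derived length $2$. We also leave open whether a rate achieved by a group code can always be recovered, up to a loss of $R_{e^*}$, by an unstructured code with vanishing error once $e^*$ is removed.

\appendix

\section*{I. Proof of Lemma~\ref{lem:KRV}}

\begin{proof}
Write $X=f_1(A,Z_1)$, $Y=f_2(A,Z_2)$, and $A=\psi(X,Y)$. Let $\tilde X$ and $\tilde Y$ be conditionally independent given $(A,D)$, with $(A,D,\tilde X)$ distributed as $(A,D,X)$ and $(A,D,\tilde Y)$ distributed as $(A,D,Y)$.

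Consider a value $(a,x,y)$ of $(A,\tilde X,\tilde Y)$ that has positive probability. Then $x=f_1(a,z_1)$ and $y=f_2(a,z_2)$ for some $z_1$ and $z_2$ in the supports of $Z_1$ and $Z_2$. By independence, $(a,z_1,z_2)$ has positive probability. Hence $a=\psi(x,y)$, and so $A=\psi(\tilde X,\tilde Y)$. Using conditional independence in the second line, we obtain
\begin{align*}
H(A|D)&=I(A;\tilde X,\tilde Y|D)\\
&\le I(A;\tilde X|D)+I(A;\tilde Y|D)\\
&=2H(A|D)-H(A|X,D)-H(A|Y,D).
\end{align*}
This is (\ref{eq:KRV}).
\end{proof}

\section*{II. Proof of Lemma~\ref{lem:structure}}

\begin{proof}[Proof of part (A)]
Let $G=G(p,\F_p^d)$ and $h=d(p-1)$. Both factors of the semidirect product are $p$-groups, so $G$ is a $p$-group.

Every function $\Lambda\to\F$ is a polynomial of degree at most $h$, and every function $\Lambda\times\Lambda\to\F$ is a polynomial of degree at most $2h$. If a function has degree at most $k$, then its difference with any of its shifts has degree at most $k-1$. Here a negative bound on the degree means that the function is zero.

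For $k\ge0$, let $N_k$ be the set of $\nu(\gamma,\tau,C,S_0,T_0,a_0)$ such that
\begin{itemize}
\item $\gamma$, $\tau$, and $S_0$ have degree at most $h-k$;
\item $C$ and $T_0$ have degree at most $2h+1-k$;
\item $a_0=0$ if $k\ge1$.
\end{itemize}
By (\ref{eq:law}), these sets form a decreasing chain of subgroups. We have $N_0=N$, and $N_{2h+2}$ is trivial.

Let $\nu\in N_k$. For any $\nu'\in N$, the function (\ref{eq:comm}) has degree at most $2h-k$. So the commutator of $\nu$ and $\nu'$ lies in $N_{k+1}$. Next, by (\ref{eq:law}) and (\ref{eq:conj}), the commutator $\sigma_{s,r}\nu\sigma_{s,r}^{-1}\nu^{-1}$ has parameters
\begin{gather*}
\gamma^r-\gamma,\qquad \tau^s-\tau,\qquad C^{s,r}-C-\tau\otimes(\gamma^r-\gamma),\\
S_0^s-S_0,\qquad T_0^{s,r}-T_0,\qquad 0 .
\end{gather*}
The vectors in this list have degree at most $h-k-1$, and the matrices have degree at most $2h-k$. This commutator therefore also lies in $N_{k+1}$.

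It follows that each $N_k$ is normal in $G$ and that $N_k/N_{k+1}$ is central in $G/N_{k+1}$. The group $G/N_1$ is generated by its central subgroup $N/N_1$ and by commuting shifts, so it is Abelian. Thus
\[
G\supseteq N_1\supseteq N_2\supseteq\dots\supseteq N_{2h+2}=\{1\}
\]
is a central series of length $2h+2$.
\end{proof}

\begin{proof}[Proof of part (B)]
Let $G=G(3,\F_2^d)$. It acts linearly on the space of functions $\Omega\to\F_3$. For homomorphisms $\chi,\xi:\Lambda\to\{\pm1\}\subset\F_3$, consider the functions
\[
\hat\beta=\sum_i\chi(i)\beta(i),\qquad
\hat B=\sum_{i,j}\chi(i)\xi(j)B(i,j).
\]
Define $\hat\alpha$ and $\hat S$ like $\hat\beta$, and $\hat T$ like $\hat B$. A shift multiplies each of these functions by a sign. An element of $N$ adds a constant to each of them, and it also adds a multiple of $\hat\beta$ to $\hat B$. Every element of $G$ changes $E$ by a constant and multiplies $\chi(x)$ and $\chi(y)$ by signs.

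Consequently, each initial segment of each of the lists
\begin{gather*}
(1,\hat\beta,\hat B),\quad(1,\hat\alpha),\quad(1,\hat S),\quad(1,\hat T),\\
(1,E),\quad(\chi(x)),\quad(\chi(y))
\end{gather*}
spans a $G$-invariant space. Each list thus gives a triangular representation of $G$ of dimension at most $3$, and hence a homomorphism $G\to\Gamma$.

The characters $\chi$ form a basis of $\F_3^\Lambda$, since $|\Lambda|$ is invertible modulo $3$. As $\chi$ and $\xi$ vary, the listed functions therefore determine $\beta,B,\alpha,S,T,x,y$, and also $a=\alpha(x)-E$. An element in the kernel of all these homomorphisms fixes every source tuple, so it is the identity. Hence $G$ embeds in a direct power of $\Gamma$.
\end{proof}

\end{document}
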